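# Fitting Recursive Inversion Models without a Reference Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek and Meilă showed that a maximum likelihood recursive inversion model can be found efficiently once its reference permutation is fixed. We treat the problem without this restriction. Given arbitrary permutations of $n$ elements, a randomized quasi-polynomial time algorithm finds a model whose average log-likelihood is within $3n\ln\ln n+O(n)$ of the best over all reference permutations, trees and parameters. This accuracy is nearly the best possible: for some $c>0$, coming within $cn$ is NP-hard.

## 1 Introduction

The *recursive inversion model* (RIM) of Meek & Meilă (2014) generates a permutation by random merges along a binary tree. The order of the leaves is its *reference permutation*. The main estimation result of that paper, its Proposition 5, is that the dynamic program STRUCTBYDP finds the most likely RIM with a *prescribed* reference permutation, for any data. The reference permutation itself is chosen by simulated annealing, with no guarantee. A natural choice can lose order $n\log n$ in average log-likelihood, which is, up to a constant, as much as one can lose by ignoring the data.

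We remove the prescribed permutation and still assume nothing about the data. Exact optimization then becomes NP-hard, as does a loss of $cn$. Nevertheless, a loss of $O(n\log\log n)$ is attainable in quasi-polynomial time. The key fact is that RIMs can be *thinned*: $M$ trees with repeated leaves can be combined into one valid RIM at an extra cost of about $n\ln M$.

## 2 Recursive Inversion Models and Thinning

Let $E$ have $n\ge4$ elements and put $\lambda=\lceil\log_2n\rceil$. The data are $N$ permutations of $E$. Let $w(a,b)$ be the fraction of them in which $b$ precedes $a$, with $w(a,a)=0$. A set as an argument denotes a sum over its members. If $c$ precedes $a$, then $b$ precedes $a$ or $c$ precedes $b$. Hence

$$w(a,c)\le w(a,b)+w(b,c).\tag{1}$$

A RIM is an ordered binary tree with leaf set $E$. An internal vertex $i$ has a parameter $\theta_i\in\mathbb R$ and left and right leaf sets $L_i,R_i$ of sizes $l_i,r_i$. A permutation receives a factor $e^{-\theta_i}$ for each pair in $L_i\times R_i$ that it inverts. By Proposition 1 of Meek & Meilă, the average negative log-likelihood is

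$$\mathrm{cost}=\sum_i\big[\theta_i\,w(L_i,R_i)+F(l_i,r_i;\theta_i)\big],\qquad F(l,r;\theta)=\sum_{j=1}^{l}\ln\frac{1-e^{-\theta(r+j)}}{1-e^{-\theta j}}.\tag{2}$$

Here $e^F$ is the sum of $e^{-\theta\cdot\text{inversions}}$ over all interleavings of two lists of lengths $l$ and $r$. Thus $F$ is symmetric in $l,r$, is convex and nonincreasing in $\theta$, and equals $\ln\binom{l+r}{l}$ at $\theta=0$. Let $\mathrm{OPT}$ be the infimum of (2) over all RIMs. Then $0\le\mathrm{OPT}\le\ln n!$.

**Example:** Let the data be $(a_1,\dots,a_k,b_1,\dots,b_k)$ and $(b_1,\dots,b_k,a_1,\dots,a_k)$. Merging the two chains with $\theta=0$ shows that $\mathrm{OPT}\le n\ln2$. Now fix the reference permutation $(a_1,b_1,a_2,b_2,\dots)$, which minimizes the total inversion distance to the data. Every vertex then has $lr/4\le w(L,R)\le lr/2$. We have $F\ge0$, and Jensen's inequality gives $\theta lr/2+F\ge\ln\binom{l+r}l$. So each term of (2) is at least $\frac12\ln\binom{l+r}l$, and STRUCTBYDP returns a cost of at least $\frac12\ln n!$.

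**Proposition 1** *Let $\theta>0$, and let $l,r\ge0$ and $M\ge1$ be integers.*

*(a) $0\le F(l,r;\theta)\le\pi^2/(6\theta)$.*

*(b) $F$ is nondecreasing and concave in each of $l,r$, and is supermodular in $(l,r)$.*

*(c) $M\,F(l,r;M\theta)\le F(Ml,Mr;\theta)$.*

**Proof** The function $\varphi(x)=-\ln(1-e^{-x})$ is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/6$. Since $F=\sum_{j\le l}[\varphi(\theta j)-\varphi(\theta(r+j))]$, (a) follows. The $j$th summand is nonnegative, nonincreasing in $j$ and nondecreasing in $r$. With symmetry, this gives (b). For (c), the function $\chi(j)=\varphi(\theta j)-\varphi(\theta(Mr+j))$ is nonincreasing, so $\sum_{j\le Ml}\chi(j)\ge M\sum_{j\le l}\chi(Mj)$. ∎

We next separate a tree from the elements on its leaves. A *shape* $T$ is an ordered binary tree whose leaves are the positions $1,\dots,n$ from left to right. Each internal vertex must have $l_i\le r_i$. It carries a sign $s_i\in\{+,-\}$ and a parameter $\theta_i\in[1/n,\,2\lambda/l_i]$ that is a multiple of $1/n$. A position lies in $L_i$ for at most $\lambda$ vertices $i$, so $\sum_il_i\le n\lambda$. For $x<y$, write $\theta_{xy},s_{xy}$ for the parameter and sign of their lowest common ancestor.

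A *filling* is any map $\sigma:[n]\to E\cup\{\bot\}$. Elements may repeat, and positions holding $\bot$ are *holes*. Put $w_+(a,b)=w(a,b)$ and $w_-(a,b)=w(b,a)$, both zero if an argument is $\bot$. Define

$$\mathrm{cost}(T,\sigma)=W(T,\sigma)+\sum_iF(l_i,r_i;\theta_i),\qquad W(T,\sigma)=\sum_{x<y}\theta_{xy}\,w_{s_{xy}}(\sigma_x,\sigma_y).$$

If $\sigma$ is a bijection onto $E$, this is the cost of the RIM obtained by exchanging the children of every vertex of sign $-$.

**Proposition 2** *Some shape with a bijective filling has cost at most $\mathrm{OPT}+3n$.*

**Proof** Take a RIM of cost at most $\mathrm{OPT}+n/2$. Exchanging the children of a vertex and negating its parameter preserves the distribution (Meek & Meilă, Proposition 2), so assume all $\theta_i\ge0$. Draw the smaller child on the left, recording each exchange by a sign.

Lower each $\theta_i$ that exceeds $\lambda/l_i$ to that value. This does not increase $W$. By Proposition 1(a), it increases the other terms by at most $\sum_i\pi^2l_i/(6\lambda)<2n$. Finally, round each parameter up to a positive multiple of $1/n$. This adds at most $n/2$ to $W$ and does not increase $F$. ∎

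---

**Algorithm 1** THIN

**Input** filled shapes $(T_k,\sigma^k)$, $k=1,\dots,M$, in which each element occurs at most $M$ times in total

1. Each element independently picks at most one of its occurrences, each with probability $1/M$.
2. Restrict each $T_k$ to its picked leaves, suppressing vertices with one child. Multiply its parameters by $M$, and exchange the children at vertices of sign $-$.
3. Join these RIMs and the elements that picked nothing by any binary tree with zero parameters.

---

**Proposition 3** *If the input has $H$ holes in total, THIN returns a RIM over $E$ with expected cost at most*

$$\frac1M\sum_{k=1}^M\mathrm{cost}(T_k,\sigma^k)+n\ln M+\frac HM\ln n.$$

**Proof** Fix $k$. Two positions holding distinct elements are both picked with probability $1/M^2$. Restriction preserves their lowest common ancestor, whose parameter is multiplied by $M$. The inversion terms of the restricted tree therefore have expectation $W(T_k,\sigma^k)/M$.

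Consider a vertex of $T_k$ with sizes $l,r$ and parameter $\theta$. Let $l',r'$ count the picked leaves on its two sides. By Proposition 1(c), its new normalization term is at most $F(Ml',Mr';\theta)/M$.

The vector $(l',r')$ is a sum of independent vectors, one for each $a\in E$. This vector equals $(1,0)$ with some probability $p_a$, equals $(0,1)$ with some probability $q_a$, and is otherwise zero. Replace these vectors one at a time by pairs of independent Bernoulli variables with means $p_a,q_a$. A replacement takes mass $p_aq_a$ from each of $(1,0),(0,1)$ and gives it to each of $(0,0),(1,1)$. By supermodularity, $\mathbb E F(Ml',Mr';\theta)$ does not decrease. Afterwards the two counts are independent, with means at most $l/M$ and $r/M$. Jensen's inequality in each argument in turn, together with monotonicity, bounds the expectation by $F(l,r;\theta)$. So the restricted tree has expected cost at most $\mathrm{cost}(T_k,\sigma^k)/M$.

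Suppose the restricted trees have sizes $n_k$, and $J$ elements picked nothing. Step 3 costs $\ln(n!/\prod_kn_k!)\le J\ln n+n\ln M$. Finally, $\mathbb EJ=n-(Mn-H)/M=H/M$. ∎

## 3 Estimating a RIM with Unknown Reference Permutation

**Proposition 4 (main result)**

*(a) Given any $N$ permutations of $n$ elements, the randomized algorithm STRUCTBYLP runs in time $N^{O(1)}\exp(O(\log^{21}n))$ and returns a RIM with expected cost at most*

$$\mathrm{OPT}+3n\ln\ln n+O(n).$$

*(b) There are constants $c>0$ and $N_0$ such that finding a RIM of cost at most $\mathrm{OPT}+cn$ is NP-hard, even when $N=N_0$.*

All implied constants are absolute. We prove (a) in Sections 3.1–3.3 and (b) in Section 3.4.

### 3.1 Summarizing inversion counts

The cost of merging an element $a$ with a set $B$ depends on $w_s(a,B)$. We bound this function of $a$ by one with a short description. Uniform sampling from $B$ is too coarse when inversions are rare and parameters are large, so we sample with the help of a *pivot* $z$. Put $\varepsilon=\lambda^{-8}$.

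**Proposition 5** *For each sign $s$ there is an explicit family $\mathcal U_s$ of $\exp(O(\lambda^{18}))$ nonnegative functions on $E$ with the following property. For every nonempty $B\subseteq E$ and every $z\in E$, some $u\in\mathcal U_s$ satisfies*

$$0\le u(a)-w_s(a,B)\le\varepsilon\big(|B|\,w_s(a,z)+w_s(z,B)+1/n\big)\quad\text{for all }a\in E.$$

**Proof** Let $t=\lceil9\varepsilon^{-2}\ln2n\rceil$. A member of $\mathcal U_s$ is specified by $z\in E$, $k\in[n]$, a positive multiple $\omega\le n+1$ of $1/n$, and $b_1,\dots,b_t\in E\cup\{\bot\}$. It is

$$u(a)=\frac1t\sum_{j=1}^t\frac{w_s(a,b_j)}{q(b_j)}+\frac\varepsilon2\Delta(a),\qquad q(b)=\frac1{2k}+\frac{w_s(z,b)}{2\omega},\qquad\Delta(a)=k\,w_s(a,z)+\omega.$$

There are $n^{O(t)}=\exp(O(\lambda^{18}))$ such functions.

Given $B$ and $z$, take $k=|B|$ and $w_s(z,B)<\omega\le w_s(z,B)+1/n$. Then $\sum_{b\in B}q(b)\le1$. Draw each $b_j$ independently, equal to $b\in B$ with probability $q(b)$ and to $\bot$ otherwise. Each ratio $w_s(a,b_j)/q(b_j)$ has mean $w_s(a,B)$. By (1), it lies in $[0,2\Delta(a)]$. By Hoeffding's inequality, the average deviates from its mean by more than $\varepsilon\Delta(a)/2$ with probability at most $2e^{-t\varepsilon^2/8}<1/n$. Some outcome therefore works for all $a$. ∎

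We extend every $u$ by $u(\bot)=0$.

### 3.2 A linear program

A shape can have depth $n-1$. We encode it by labels on a fixed tree of depth $\lambda$.

**Stacks.** A *record* is a tuple $(L,R,\theta,s)$, where $L<R$ are adjacent intervals of $[n]$, that obeys the restrictions on a vertex of a shape. Its *type* is $(s,\lceil\log_2\theta\rceil)$. There are at most $6\lambda$ types. A *spine* of an interval $J$ is a list of records with $L_1\cup R_1=J$, with $L_{j+1}\cup R_{j+1}=L_j$, and with the last $L_j$ a singleton. The spine of a singleton is empty.

In a shape, the *stack* $S_x$ lists the vertices with $x\in L_i$, from the root down. It has at most $\lambda$ records, and their intervals $R$ partition $\{x+1,\dots,n\}$. Call any list with these two properties a *candidate stack* at $x$. The stacks of a shape obey two rules:

- $S_1$ is a spine of $[n]$.
- $S_{x+1}$ arises from $S_x$ by deleting its last record $(L,R,\theta,s)$ and appending a spine of $R$.

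These rules describe a depth-first traversal. So, conversely, every sequence of candidate stacks obeying them comes from a unique shape. The vertices of that shape are the last records of $S_1,\dots,S_{n-1}$.

**Labels.** Halve $[n]$ recursively down to singletons. The non-singleton intervals $I$ lie on at most $\lambda$ levels. Write $I^0<I^1$ for the halves of $I$, and let $m=\max I^0$. A *label* of $I$ consists of:

- candidate stacks $S_m,S_{m+1}$ obeying the second rule, and also the first if $m=1$;
- a function $u_{I,Y,\kappa}\in\mathcal U_s$ for every block $Y$ and every type $\kappa$, where $s$ is the sign of $\kappa$.

The *blocks* are the nonempty intersections of $I^1$ with the intervals $R$ of $S_m$. They partition $I^1$ into at most $\lambda$ parts. A label of a singleton $\{x\}$ is a value $\sigma_x\in E\cup\{\bot\}$.

A *history* at an interval assigns labels to it and to its ancestors, without naming two different stacks at the same position. The stack at $x$ is named by one or two intervals, and each of them contains $x$. Hence a history at $\{x\}$ determines $S_x$ and $\sigma_x$. A labeling of all intervals in which every root path is a history determines a filled shape $(T,\sigma)$.

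For $x\in I^0$ and a block $Y$ of $I$, let $\theta_{xY}$ and $\kappa(x,Y)$ be the parameter and type of the record of $S_x$ whose $R$ contains $\min Y$. In $T$, the block $Y$ lies in a subtree that does not contain $x$. This record is therefore the lowest common ancestor of $x$ and every $y\in Y$. We replace the cost by

$$\Phi=\sum_iF(l_i,r_i;\theta_i)+\sum_I\sum_Y\sum_{x\in I^0}\theta_{xY}\;u_{I,Y,\kappa(x,Y)}(\sigma_x).\tag{3}$$

Each term of (3) is determined by a single history.

**The program.** There is a variable $p_h\ge0$ for each history $h$. The variables at $[n]$ sum to one. For each history $h$ at $I$ and each half of $I$, the variables of the extensions of $h$ to that half sum to $p_h$.

Such a vector defines a random labeling. Draw the root label according to $p$. Given $h$, extend it to the two halves *independently*, choosing $h'$ with probability $p_{h'}/p_h$, and continue downward. History $h$ then occurs with probability $p_h$.

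Let $D_a(J)$ count the positions of $J$ that hold $a$. We minimize $\mathbb E\Phi$ subject to the following constraints. They range over all $a\in E$, all histories $h$ at non-singleton intervals $I$, all blocks $Y$, and all types $\kappa$, with $s$ the sign of $\kappa$:

$$\mathbb ED_a([n])\le1,\qquad\mathbb E[D_a(I^1)\mid h]\le1,\qquad\mathbb ED_\bot([n])\le24n/\lambda,\tag{4}$$

$$\mathbb E\Big[\sum_{y\in Y}w_s(a,\sigma_y)\Bigm|h\Big]\le u_{I,Y,\kappa}(a).\tag{5}$$

Conditional constraints are understood as multiplied by $p_h$. If $f$ is a function of the history at a fixed descendant of $I$, then $p_h\,\mathbb E[f\mid h]=\sum_{h'}p_{h'}f(h')$, summed over the extensions of $h$ to that descendant. So this is a linear program.

**Proposition 6** *Every feasible solution satisfies $\mathbb E\,\mathrm{cost}(T,\sigma)\le\mathbb E\Phi$, and $\mathbb E[D_a([n])^2]\le3\lambda$ for all $a\in E$.*

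**Proof** Each pair $x<y$ is separated by the halves of exactly one interval. Thus $W(T,\sigma)$ is the triple sum in (3) with $u_{I,Y,\kappa(x,Y)}(\sigma_x)$ replaced by $\sum_{y\in Y}w_s(\sigma_x,\sigma_y)$, where $s$ is the sign of $\kappa(x,Y)$. Given the history at $I$, the filling of $I^1$ is independent of $(S_x,\sigma_x)$. Applying (5) with $a=\sigma_x$ proves the first claim, since holes contribute zero to both sides.

The same independence and (4) give $\mathbb E[D_a(I^0)D_a(I^1)]\le\mathbb ED_a(I^0)$. These bounds sum to at most one on each level. Hence $\mathbb E[D_a([n])^2]\le1+2\lambda$. ∎

**Proposition 7** *The program has a feasible solution with $\mathbb E\Phi\le\mathrm{OPT}+O(n)$.*

**Proof** We construct a deterministic labeling. Take $(T,\sigma^*)$ from Proposition 2 and use the stacks of $T$. Identify each position $x$ with the element $\sigma^*_x$. Let $W(I)$ be the part of $W(T,\sigma^*)$ due to pairs inside $I$. On each level,

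$$\sum_IW(I)\le\mathrm{OPT}+3n=O(n\lambda).\tag{6}$$

Put $\eta=\lambda^{-4}$. Fix an interval $I$ of size $k\ge2$, a block $Y$, and a type $\kappa=(s,\log_2\vartheta)$. Let $X=\{x\in I^0:\kappa(x,Y)=\kappa\}$, so that $\vartheta/2<\theta_{xY}\le\vartheta$ on $X$. We claim that there are a pivot $z$ and a set $X'\subseteq X$ with $|X\setminus X'|\le4\eta k$ such that

$$\sum_{x\in X'}\theta_{xY}\big(k\,w_s(x,z)+w_s(z,Y)+1/n\big)\le\frac{12}\eta\big(W(I)+\lambda k\big).\tag{7}$$

This is trivial if $X$ is empty. If $\vartheta\eta k\le4\lambda$, take $X'=X$ and any pivot. The left side is then at most $3\vartheta k^2\le12\lambda k/\eta$.

Otherwise, let $x\in X$ and let $i$ be the lowest common ancestor of $x$ and $Y$. Then

$$1\le l_i\le2\lambda/\theta_{xY}<4\lambda/\vartheta<\eta k.$$

Put $d=\lceil\eta k\rceil\le2\eta k$, and obtain $X'$ by removing the last $2d$ positions of $X$ (all of them if there are fewer). If $X'$ is empty, any pivot works. If not, let $Z$ consist of the last $d$ positions of $X$.

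For $x\in X'$ and $z\in Z$ we have $z-x>d>l_i$, so $z$ lies to the right of $L_i$. Also $z<\min Y\in R_i$, so $z\in R_i$. Therefore $\theta_{xz}=\theta_{xY}$ and $s_{xz}=s$, which gives

$$\sum_{z\in Z}\sum_{x\in X'}\theta_{xY}\,w_s(x,z)\le W(I).$$

Since $\theta_{xY}\le2\theta_{zY}$, we also have

$$\sum_{z\in Z}\sum_{x\in X'}\theta_{xY}\,w_s(z,Y)\le2k\sum_{z\in Z}\theta_{zY}\,w_s(z,Y)\le2k\,W(I).$$

The average over $z\in Z$ of the left side of (7) is thus at most $3kW(I)/d+2\lambda$. This proves the claim.

Choose $u_{I,Y,\kappa}$ by Proposition 5, with $B=Y$ and this pivot. Obtain $\sigma$ from $\sigma^*$ by turning every set $X\setminus X'$ into holes. There are at most $\lambda$ levels and at most $6\lambda^2$ pairs $(Y,\kappa)$ per interval. So there are at most $24\lambda^3\eta n=24n/\lambda$ holes, and (4) holds. Holes only decrease the left side of (5), so (5) holds too.

Finally, Proposition 5, (7) and (6) give

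$$\Phi\le\mathrm{cost}(T,\sigma^*)+6\lambda^3\cdot\frac{12\varepsilon}\eta\cdot O(n\lambda)\le\mathrm{OPT}+O(n).\qquad∎$$

### 3.3 Near-ML estimation takes quasi-polynomial time

---

**Algorithm 2** STRUCTBYLP

**Input** the matrix $w$

1. Solve the linear program of Section 3.2.
2. Draw $M=\lambda^3$ independent filled shapes from its solution.
3. For each element occurring more than $M$ times in total, turn the surplus occurrences into holes.
4. **Output** the result of THIN on these filled shapes.

---

**Proof of Proposition 4(a)** By Propositions 6 and 7, each filled shape has expected cost at most $\mathrm{OPT}+O(n)$. Step 3 does not increase this cost.

The total number of occurrences of an element has mean at most $M$ and variance at most $3\lambda M$. Its expected surplus is therefore at most $\sqrt{3\lambda M}=\sqrt3\,M/\lambda$. With (4), this gives $\mathbb EH/M\le26n/\lambda$. By Proposition 3, the expected cost of the output is at most

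$$\mathrm{OPT}+O(n)+3n\ln\lambda+\frac{26\,n\ln n}\lambda=\mathrm{OPT}+3n\ln\ln n+O(n).$$

For the running time, a label consists of two stacks and $O(\lambda^2)$ members of $\mathcal U_\pm$. There are thus $\exp(O(\lambda^{20}))$ labels and $\exp(O(\lambda^{21}))$ histories, variables and constraints. The values of $F$ can be rounded to integers, which changes the objective by $O(n)$. All other coefficients are rational, with bit length polynomial in $n$ and $\log N$. Polynomial-time linear programming gives the stated bound. ∎

The excess over $\mathrm{OPT}$ is nonnegative. By Markov's inequality, the best of $n^2$ runs therefore meets the bound, with a larger $O(n)$ term, with probability $1-e^{-\Omega(n)}$. In particular, the approximation ratio is $1+o(1)$ whenever $\mathrm{OPT}/(n\log\log n)\to\infty$. Running STRUCTBYDP on the reference permutation of the output can only lower the cost, so STRUCTBYLP supplies the input that STRUCTBYDP lacks.

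### 3.4 Estimation within $cn$ is NP-hard

We use data that are close to uniform, for which the optimized likelihood is nearly quadratic. For an antisymmetric matrix $A$ and a tree $\tau$, put

$$Q(\tau)=\sum_i\frac{A(L_i,R_i)^2}{l_ir_i(l_i+r_i+1)}.$$

**Proposition 8** *Suppose $w(a,b)=(1-\beta A(a,b))/2$ for $a\ne b$, where $|A(a,b)|\le1$ and $0<\beta\le1/4$. Write the least cost of a RIM with tree $\tau$ as $\ln n!-\Gamma(\tau)$. Then*

$$\tfrac32\beta^2Q(\tau)\le\Gamma(\tau)\le\tfrac32\beta^2(1+15\beta^2)\,Q(\tau).$$

**Proof** Fix a vertex and put $m=l+r$, $g=\beta|A(L,R)|/2$ and $\nu=lr(m+1)/12$. By (2),

$$F=\ln\binom ml-\frac{\theta lr}2+\Lambda(\theta),\qquad\Lambda(\theta)=\sum_{j\le l}\big[\psi(\theta(r+j))-\psi(\theta j)\big],\qquad\psi(x)=\ln\frac{\sinh(x/2)}{x/2}.$$

The function $\Lambda$ is even and convex, and the binomial coefficients multiply to $n!$ over the tree. So the vertex contributes $\sup_{\theta\ge0}(\theta g-\Lambda(\theta))$ to $\Gamma(\tau)$. This is zero if $g=0$, so assume $g>0$.

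The product formula for $\sinh$ gives $\psi'(x)=\sum_{k\ge1}2x/(x^2+4\pi^2k^2)$. For $x\ge0$, this lies between $(x/12)/(1+x^2/4\pi^2)$ and $x/12$. Integrating,

$$\frac{\nu\theta^2}{2(1+\theta^2m^2/4\pi^2)}\le\Lambda(\theta)\le\frac{\nu\theta^2}2.$$

The supremum is therefore at least $g^2/(2\nu)$.

Let $\theta_1=4g/\nu\le24\beta/m$. On $[0,\theta_1]$ we have $\Lambda(\theta)\ge\nu\theta^2/(2(1+15\beta^2))$. Since $15\beta^2<1$, the concave function $\theta g-\Lambda(\theta)$ is negative at $\theta_1$. Its supremum is thus attained in $[0,\theta_1]$ and is at most $(1+15\beta^2)g^2/(2\nu)$. The terms $g^2/(2\nu)$ sum to $\frac32\beta^2Q(\tau)$. ∎

**Proof of Proposition 4(b)** Maximum independent set is APX-complete on graphs of maximum degree three (Alimonti & Kann, 2000). Such a graph, with vertex set $V$, has independence number $\alpha\ge|V|/4$. So for some $\delta>0$ it is NP-hard to find an independent set of size at least $\alpha-\delta|V|$.

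*Construction.* Let $K\ge2$ be a constant. Create one element for each edge. For $v\in V$, let $X_v$ consist of its incident edges, padded to size three with new elements. Add a new element $c_v$ and a set $Y_v$ of $K$ new elements, and put $U_v=\{c_v\}\cup X_v\cup Y_v$. Any two sets $U_v$ share at most one element, and $n\le(K+4)|V|$.

Set $A(c_v,x)=1$ for $x\in X_v$ and $A(c_v,y)=8/9$ for $y\in Y_v$. Extend $A$ antisymmetrically, with zeros elsewhere. Write $\gamma=64/81$ and $\mu=1/135$.

We realize $A$ by the device of McGarvey (1953). Take $9A(a,b)$ parallel arcs from $a$ to $b$ whenever $A(a,b)>0$. This bipartite multigraph has maximum degree $8K+27$, so it splits into that many matchings. For a matching $(a_1,b_1),\dots,(a_k,b_k)$, let $\rho$ list the other elements, and include the two permutations

$$(a_1,b_1,\dots,a_k,b_k,\rho)\qquad\text{and}\qquad(\rho^{\rm reversed},a_k,b_k,\dots,a_1,b_1).$$

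They agree on the matched pairs and on no others. Add mutually reversed pairs of permutations to reach any even total $N_0\ge16K+54$. Proposition 8 then applies with $\beta=18/N_0$.

*A good tree exists.* For $v$ in a maximum independent set, merge $c_v$ with a subtree on $X_v$, and merge the result with a subtree on $Y_v$. This contributes

$$\frac35+\frac{\gamma K}{4(K+5)}\ge\gamma+\mu-\frac2K$$

to $Q$. For every other $v$, merge $c_v$ with a subtree on $Y_v$, contributing $\gamma K/(K+2)\ge\gamma-2/K$. These subtrees are disjoint. Any completion $\tau^*$ has

$$Q(\tau^*)\ge(\gamma-2/K)|V|+\mu\alpha.\tag{8}$$

*Every tree yields an independent set.* Call $v$ *active* in $\tau$ if $\{c_v\}\cup X_v$ is the leaf set of a subtree. Distinct subtrees of equal size are disjoint, so the active vertices form an independent set. Let $a(\tau)$ be their number. We show that

$$Q(\tau)\le\gamma|V|+\mu\,a(\tau).\tag{9}$$

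At a vertex of $\tau$, put $l_v=|L\cap U_v|$, $r_v=|R\cap U_v|$ and $A_v=A(L\cap U_v,R\cap U_v)$. Each pair of elements lies in at most one $U_v$, so $A(L,R)=\sum_vA_v$ and $\sum_vl_vr_v\le lr$. By the Cauchy–Schwarz inequality,

$$\frac{A(L,R)^2}{lr}\le\sum_{v:\,l_vr_v>0}\frac{A_v^2}{l_vr_v}.$$

Hence $Q(\tau)\le\sum_vQ_v$, where $Q_v$ sums $A_v^2/(l_vr_v(l+r+1))$ over the vertices of $\tau$ with $l_vr_v>0$.

Only ancestors of $c_v$ contribute to $Q_v$. Going up from $c_v$, the other elements of $U_v$ join it in nonempty groups. Say that group $t$ has $k_t$ elements, of which $j_t$ are in $X_v$, and joins at an ancestor with $m_t$ leaves. Put $n_0=1$ and $n_t=n_{t-1}+k_t\le m_t$. Applying Cauchy–Schwarz within each group gives

$$Q_v\le\sum_t\frac{\gamma k_t+(1-\gamma)j_t}{n_{t-1}(m_t+1)}.\tag{10}$$

Write $k=k_1$ and $j=j_1\le\min(k,3)$, and replace each $m_t$ by $n_t$. For the later groups, telescoping and $\sum_tj_t=3$ give, respectively,

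$$\sum_{t\ge2}\frac{k_t}{n_{t-1}(n_t+1)}\le\frac1{k+1},\qquad\sum_{t\ge2}\frac{j_t}{n_{t-1}(n_t+1)}\le\frac{3-j}{(k+1)(k+3)}.$$

Adding the first term, we obtain

$$81(Q_v-\gamma)\le-\frac{64k}{(k+1)(k+2)}+\frac{17j}{k+2}+\frac{17(3-j)}{(k+1)(k+3)}.$$

The right side increases with $j$. At $(k,j)=(1,1),(2,2),(3,2)$ it equals $-3/4$, $-31/30$ and $-251/120$. At $j=3$ it equals $(51-13k)/((k+1)(k+2))$, which is negative for $k\ge4$ and equals $81\mu$ for $k=3$.

So $Q_v\le\gamma$ unless the first group is exactly $X_v$, in which case $Q_v\le\gamma+\mu$. If the first group is $X_v$ but $v$ is not active, then $m_1\ge5$. The first term of (10) then falls from $3/5$ to at most $1/2$, and again $Q_v\le\gamma$. This proves (9).

*Conclusion.* Let $\tau$ be the tree of a RIM with cost at most $\mathrm{OPT}+cn$. By Proposition 8,

$$(1+15\beta^2)\,Q(\tau)\ge Q(\tau^*)-\frac{2cn}{3\beta^2}.$$

By (9), $Q(\tau)\le|V|$. Combining these with (8) and (9),

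$$\mu\big(\alpha-a(\tau)\big)\le\Big(\frac2K+15\beta^2+\frac{2c(K+4)}{3\beta^2}\Big)|V|.$$

Choose $K$ large, then $N_0$ large, then $c$ small, so that the bracket is at most $\mu\delta$. The active vertices of $\tau$ then form an independent set of size at least $\alpha-\delta|V|$. ∎

The reduction takes polynomial time. So unless NP has randomized quasi-polynomial time algorithms, no algorithm of that kind improves the error in Proposition 4(a) by more than a factor $O(\log\log n)$.

## 4 Related work

The closest work is Meek & Meilă (2014), from which we take the model, formula (2) and the exchange of children. Wagner (2023) extends RIMs to partial rankings. We know of no earlier approximation guarantee or hardness proof for maximum likelihood over all RIMs.

More is known about subclasses. Finding the center of a Mallows model is NP-hard (Bartholdi et al., 1989), and the total inversion distance has a polynomial-time approximation scheme (Kenyon-Mathieu & Schudy, 2007). Neither result transfers. Hardness for a subclass does not imply hardness for the full class, and the example in Section 2 shows that an optimal center can be a poor reference permutation. Meilă et al. (2007) give a branch-and-bound search for generalized Mallows models, which is exponential in the worst case. The guarantees of Busa-Fekete et al. (2019) for generalized Mallows models, and of Huang & Guestrin (2012) for riffle independent structure, assume that the data are sampled from the model.

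Two of our tools adapt known ideas. Guessing a small sample to linearize a quadratic objective is the exhaustive sampling of Arora et al. (1999). Biased sampling under a triangle inequality appears in Fernandez de la Vega et al. (2004). Linear programs over root paths with conditional capacity constraints, rounded from the top down, were used by Bateni et al. (2009) and developed for general dynamic programs by Bamas et al. (2025). That kind of rounding uses elements repeatedly, so it does not by itself produce a distribution on permutations. The ingredients specific to RIMs are the thinning inequality of Proposition 3, which removes the repetitions, and the stack encoding and pivot selection, which handle deep trees and large parameters.

## 5 Limitations

STRUCTBYLP is a complexity result, and we report no experiments. We have not optimized the exponent 21, and at practical sizes the algorithm is slower than an exact dynamic program over all subsets of $E$. We do not know whether error $o(n\log n)$ is attainable in polynomial time, or error $O(n)$ in quasi-polynomial time.
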